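\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\dt}{det}
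\newcommand{\In}{\par\noindent\textsc{Input:} }
\newcommand{\Out}{\par\noindent\textsc{Output:} }

\title{Randomized Sparse Chebyshev Interpolation in Time Polynomial\\ in the Rank and the Logarithm of the Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sum of at most $r$ generalized Chebyshev polynomials of a root system of rank $n$, with weights of size at most $D$, is specified by $r$ coefficients and $O(nr\log D)$ bits. Earlier algorithms that recover such a sum from its values are not polynomial in this size. We give a randomized algorithm that, given $r$ and $D$, uses $\mathrm{poly}(n,r)$ evaluations, $\mathrm{poly}(n,r,\log D)$ operations, and at most $n$ sparse interpolations of univariate polynomials in the monomial basis. It applies to both kinds of Chebyshev polynomials and to every root system, over any sufficiently large field whose characteristic does not divide the order of the Weyl group. For a straight-line program over a finite field of such a characteristic the total bit complexity is polynomial, and for the second kind the bound $r$ can then be dispensed with.
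\end{abstract}

\tableofcontents

\section{Introduction}

In sparse interpolation one is given a way to evaluate a function, and one looks for its expansion in a prescribed basis, knowing that this expansion is short. Ideally the cost is polynomial in the length of the answer. For a polynomial with $r$ terms, $n$ variables and degree $D$, this means polynomial in $n$, $r$ and $\log D$. Such algorithms, called \emph{supersparse}, are known for the monomial basis. We construct them here for the generalized Chebyshev polynomials of a root system, uniformly in the root system.

These polynomials \cite{HW88} express the natural invariants of the Weyl group $\W$ in terms of the fundamental ones. The first kind corresponds to orbit sums and the second kind to irreducible characters. In type $A$ they are the monomial symmetric polynomials and the Schur polynomials in disguise. A sum of $r$ of them becomes a Laurent polynomial with up to $r|\W|$ monomials. For the classical root systems $|\W|\geq n!$, so this expansion cannot be afforded when the rank $n$ grows.

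For monomials, the basic algorithms are those of Zippel \cite{Zip79} and of Ben-Or and Tiwari \cite{BT88}, the latter being a form of Prony's method. A cost polynomial in $\log D$ was reached for black boxes over suitable prime fields \cite{Kal10} and for straight-line programs \cite{GS09,AGR14}. Over the integers, the cost with a modular black box is now softly linear \cite{GGPR22}. Univariate Chebyshev bases are treated in \cite{LS95,AK15}.

Hubert and Singer \cite{HS} gave a deterministic algorithm for all root systems in characteristic zero, by means of Hankel operators on the ring of invariants; see \cite{KRO20} for a general framework for Prony-type methods. The size of their matrices does not depend on $|\W|$. These matrices are, however, indexed by the hypercross
\[
\cC^n_r=\Big\{\alpha\in\N^n \;\Big|\; \prod_{j}(\alpha_j+1)\leq r\Big\},
\]
as in \cite{Sau18}, and this set has at least $\binom{n}{\lfloor\log_2 r\rfloor}$ elements. Neither the linear algebra nor the number of evaluations is therefore polynomial in $n$ and $r$. The bound they obtain for the number of evaluations contains the factor $|\W|^2$. Moreover the weights are read from the magnitudes of numbers whose length is proportional to the degree. In their final section they ask for a better control of the complexity, and for early termination.

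A second line of work removes leading terms one after the other. Barvinok and Fomin \cite{BF97} did so for Schur polynomials. Mukhopadhyay and Qiao \cite{MQ17} made the method deterministic and extended it to Schubert polynomials and other triangular bases. These algorithms work over the integers and are polynomial in $n$ and $r$, but they are polynomial in $D$ rather than in $\log D$. They also need to evaluate the basis. For the first kind this is a serious requirement, as some families of monomial symmetric polynomials are VNP-complete \cite{CLS22}.

Our main result, Theorem~\ref{main}, is a randomized reduction of the problem to univariate sparse interpolation in the monomial basis. It takes the bounds $r$ and $D$ as input and its cost is polynomial in $n$, $r$ and $\log D$. It covers both kinds and all root systems, over any sufficiently large field whose characteristic does not divide $|\W|$. No oracle for the basis is needed. Over finite fields of such characteristics we deduce a polynomial bit complexity for straight-line programs, with early termination for the second kind, and also for black boxes when the field is suitably chosen (Corollary~\ref{bits}). To our knowledge this is new even for Schur polynomials. It implies, for instance, that tensor products of representations of $\mathrm{SL}_{n+1}$, with highest weights written in binary, can be decomposed in randomized time polynomial in the lengths of the input and output (Corollary~\ref{tensor}).

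For a classical root system the function to recover is a sum of $r$ permanents, or of $r$ determinants. Their columns are taken from a matrix $(\varphi_u(s_j))$, where $\varphi_1,\dots,\varphi_N$ are univariate functions that are easy to find. The difficulty is to learn which columns belong together. If we could substitute an arbitrary matrix, then scaling its columns would produce an $r$-sparse polynomial in the monomial basis. But each row is confined to the curve $s\mapsto(\varphi_u(s))_u$, and freeing $k$ rows by linearity costs $N^k$ evaluations.

We avoid this cost by reconstructing multilinear forms whose Hankel operators have small rank. For permanents, these forms are the derivatives in logarithmic coordinates at a diagonal point. They are not directly observable, but each can be evaluated at enough points once the previous ones are known. For determinants, two nested reconstructions give access to any modification of rank $O(\log r)$ of a random admissible matrix, and this is enough to isolate a term. In both cases a hypercross still appears, but its dimension is logarithmic.

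Several ingredients are borrowed. The recovery of a multilinear form from a few of its Hankel submatrices goes back to \cite{Fli74,BBBKV00,OT10}. The bound on the cone of a leading monomial is taken from identity testing \cite{FGS18}. The transposition argument in Lemma~\ref{holes} is that of Kalai's algebraic shifting \cite{Kalai02}. The isolation of one term by $\log_2r$ conditions is classical \cite{CDGK91}, and Lemma~\ref{zippel} is Zippel's method.

Section~\ref{sec:cheb} recalls the generalized Chebyshev polynomials and writes them as permanents and determinants. Section~\ref{sec:interp} states the main theorem, reduces it to two recovery problems, and derives the bit complexity bounds. Section~\ref{sec:support} solves these two problems. Section~\ref{sec:final} lists what remains open.

\section{Chebyshev polynomials}\label{sec:cheb}

\subsection{Generalized Chebyshev polynomials of the first and second kind}

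We use the notation of \cite{HS}; the facts on root systems can be found in \cite[Ch.~VI and Planches]{Bou}. Root systems are reduced and crystallographic. Consider one of rank $n$, with Weyl group $\W$, fundamental weights $\omega_1,\dots,\omega_n$, and $\delta=\omega_1+\dots+\omega_n$. We identify $\beta\in\N^n$ with the dominant weight $\sum\beta_j\omega_j$ and set $|\beta|=\sum\beta_j$. For a weight $\omega$ let
\[
\Theta_\omega=\sum_{A\in\W}x^{A\omega},\qquad \Upsilon_\omega=\sum_{A\in\W}\det(A)\,x^{A\omega}.
\]
Whenever a root system is involved, $\K$ is a field whose characteristic does not divide $|\W|$. Characteristic $0$ or greater than $n+1$ is always admissible.

\begin{definition}
For $\beta\in\N^n$, the Chebyshev polynomials of the first and second kind are the elements $T_\beta$ and $U_\beta$ of $\K[X_1,\dots,X_n]$ such that
\[
T_\beta(\Theta_{\omega_1},\dots,\Theta_{\omega_n})=\Theta_\beta,\qquad
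\Upsilon_\delta\;U_\beta(\Theta_{\omega_1},\dots,\Theta_{\omega_n})=\Upsilon_{\delta+\beta}.
\]
\end{definition}

They are well defined because $\Upsilon_\delta$ divides $\Upsilon_{\delta+\beta}$ over $\Z$, and the $\Theta_{\omega_j}$ freely generate the invariants over $\Z[1/|\W|]$ \cite[Ch.~VI, \S3]{Bou}.

To treat both kinds together, write $E_\beta=\Theta_\beta$ for the first kind and $E_\beta=\Upsilon_{\delta+\beta}$ for the second. In each case the $E_\beta$ are nonzero and have disjoint supports, so they are linearly independent. To $F=\sum a_iT_{\beta_i}$ we associate $f=F(\Theta_{\omega_1},\dots,\Theta_{\omega_n})$. To $F=\sum a_iU_{\beta_i}$ we associate $f=\Upsilon_\delta\,F(\Theta_{\omega_1},\dots,\Theta_{\omega_n})$. In both cases
\begin{equation}\label{f}
f=\sum_i a_i\,E_{\beta_i}.
\end{equation}
If the root system is reducible, each irreducible component has its own block of variables, and $E_\beta$ is the product of the corresponding polynomials of the components.

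\subsection{Permanents and determinants}

Consider an irreducible root system of classical type. For $A_n$ set $m=\kappa=n+1$. For $B_n$, $C_n$ and $D_n$ set $m=n$ and $\kappa=2$. In the standard realization in $\R^m$, the vector $u=\kappa\omega$ is integral for every weight $\omega$. The substitution $x^\omega\mapsto s^u=s_1^{u_1}\cdots s_m^{u_m}$ is an injective ring homomorphism, and from now on we work in the variables $s$. Both $2$ and $m!$ divide $|\W|$, so they are invertible in $\K$. For an exceptional component we keep the variables $s_j=x^{\omega_j}$.

Introduce the $m\times m$ matrices
\[
M^0_u=\big(s_j^{u_k}\big)_{j,k},\qquad M^\pm_u=\big(s_j^{u_k}\pm s_j^{-u_k}\big)_{j,k}.
\]
The group $\W$ consists of the permutations in type $A$, of the signed permutations in types $B$ and $C$, and of those with an even number of sign changes in type $D$. Expanding the permanents and determinants thus gives
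\begin{equation}\label{types}
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c}
 & \omega\text{ dominant} & \Theta_\omega & \Upsilon_\omega\\ \hline
A & u_1\geq\dots\geq u_m & \per M^0_u & \det M^0_u\\
B,\ C & u_1\geq\dots\geq u_m\geq0 & \per M^+_u & \det M^-_u\\
D & u_1\geq\dots\geq u_{m-1}\geq|u_m| & \frac12(\per M^+_u+\per M^-_u) & \frac12(\det M^+_u+\det M^-_u)
\end{array}
\end{equation}
For $\omega=\delta+\beta$ the inequalities in the first column are strict.

\begin{lemma}\label{access}
Consider any root system of rank $n$.
\begin{enumerate}
\item The $\Theta_{\omega_j}$ and $\Upsilon_\delta$ can be computed from the $s_j^{\pm1}$ by a division-free program of length polynomial in $n$. One value of $f$ therefore costs one value of $F$.
\item If $|\beta|\leq D$, all exponents in $E_\beta$ are at most $(n+6)(D+n)$ in absolute value.
\end{enumerate}
\end{lemma}

\begin{proof}
1. We have $\Upsilon_\delta=x^\delta\prod_{\rho>0}(1-x^{-\rho})$, a product over the positive roots. Up to a known factor, $\Theta_{\omega_j}$ is the orbit polynomial of its own component. The exceptional components have bounded size. In a classical component, $\kappa\omega_j$ has at most two distinct coordinates, so the permanents in \eqref{types} have at most two distinct columns. The permanent with $h$ columns $v$ and $m-h$ columns $w$ is $h!\,(m-h)!$ times the coefficient of $\tau^h$ in $\prod_t(\tau v_t+w_t)$.

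2. In a classical component the coordinates of the fundamental weights lie in $[-1,1]$, and $\kappa\leq n+1$. In an exceptional component the exponents are pairings of $\beta$ or $\delta+\beta$ with coroots. The coefficients of a coroot on the simple coroots are at most $6$ in absolute value.
\end{proof}

\section{Sparse multivariate interpolation}\label{sec:interp}

Fix a finite set $\Sigma\subset\K^*$. A \emph{random} point has independent coordinates, uniform in $\Sigma$. A Laurent polynomial has \emph{degree at most $\Delta$} if all its exponents lie in $[-\Delta,\Delta]$. By a \emph{univariate interpolation} we mean the recovery of the exponents and coefficients of a Laurent polynomial in one variable, given a way to evaluate it and bounds on its degree and number of terms.

\begin{theorem}\label{main}
There are a polynomial $\pi$ and a randomized algorithm with the following properties. The input consists of a root system of rank $n$, given by the types of its components, of integers $r\geq1$ and $D\geq2$, and of a black box for
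\[
F=\sum_ia_iT_{\beta_i}\qquad\text{or}\qquad F=\sum_ia_iU_{\beta_i}.
\]
The kind is specified, there are at most $r$ terms, $|\beta_i|\leq D$, and the $a_i$ lie in a field $\K$ whose characteristic does not divide $|\W|$. The algorithm uses
\begin{itemize}
\item at most $\pi(n,r)$ evaluations of $F$ at points of $\K^n$;
\item $(nr\log D)^{O(1)}$ field operations and bit operations;
\item at most $n$ univariate interpolations, with $O(nr)$ terms and degree at most $(n+6)(D+n)$, of polynomials obtained from $f$ by fixing all the variables but one.
\end{itemize}
It returns the pairs $(a_i,\beta_i)$ with probability at least $1-\pi(n,r)D/|\Sigma|$. Neither $\pi$ nor the implied constants depend on the root system or on the field.
\end{theorem}

Here $(nr\log D)^{O(1)}$ stands for a fixed polynomial in $n$, $r$ and $\log D$. This section reduces the theorem to two problems, which are solved in Section~\ref{sec:support}.

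\subsection{Random evaluations}

A nonzero Laurent polynomial of degree at most $\Delta$ in $v$ variables vanishes at a random point with probability at most $2v\Delta/|\Sigma|$ \cite{Zip79,Sch80}.

\begin{definition}
Consider a problem with some size parameters and a degree bound $\Delta\geq2$. A procedure is \emph{efficient} if
\begin{itemize}
\item its number of evaluations is polynomial in the size parameters;
\item its number of field and bit operations is polynomial in these parameters and $\log\Delta$;
\item its probability of failure is at most $\Delta/|\Sigma|$ times a polynomial in the size parameters.
\end{itemize}
An event holds \emph{generically} if its complement obeys such a probability bound.
\end{definition}

A procedure stops and fails if it meets an impossible step or exceeds its bounds. By the union bound, polynomially many generic events generically hold together, and polynomially many calls to an efficient procedure make an efficient procedure.

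\begin{lemma}\label{sampling}
Let $C$ be a $\K$-vector space of dimension at most $t$. Let $\epsilon_1,\dots,\epsilon_h$ be linear maps from $C$ to Laurent polynomials of degree at most $\Delta$ in at most $v$ variables, whose kernels meet in $0$. For each $\epsilon_l$ draw $t$ random points $z$. With probability at least $1-2tv\Delta/|\Sigma|$, no nonzero $g\in C$ is annihilated by all the linear forms $g\mapsto\epsilon_l(g)(z)$.
\end{lemma}

\begin{proof}
Draw the points in $t$ rounds, one for each $l$ in every round. Suppose that some $g\neq0$ is annihilated by the forms of the previous rounds, and choose $l$ with $\epsilon_l(g)\neq0$. Except with probability $2v\Delta/|\Sigma|$, the new point is not a zero of $\epsilon_l(g)$, and the dimension of the common kernel drops.
\end{proof}

A \emph{table} for a finite list $\cG$ of Laurent polynomials is a set $Z$ of $|\cG|$ points together with the matrix $(g(z))_{z\in Z,\,g\in\cG}$, which is required to be invertible. By Lemma~\ref{sampling}, random points generically give a table for any linearly independent list that we are able to evaluate.

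\begin{lemma}\label{zippel}
Let $\cG_1,\dots,\cG_c$ be lists of Laurent polynomials of degree at most $\Delta$, in disjoint blocks of variables, each given with a table. Let $f$ be a linear combination of at most $t$ products $g_1\cdots g_c$ with $g_l\in\cG_l$. These products and their coefficients can be found efficiently from a black box for $f$. The size parameters are $t$, $\sum|\cG_l|$ and the number of variables. The $g_l$ need not be evaluated outside their tables.
\end{lemma}

\begin{proof}
For each $l$ write $f=\sum_p p\,f_p$, where $p$ runs over the products $g_1\cdots g_l$ and $f_p$ depends only on the later blocks. Call $p$ active if $f_p\neq0$. At most $t$ products of each length are active, and an active product extends an active product.

Suppose we have a table for the active products of length $l$. Its Kronecker product with the table of $\cG_{l+1}$ is a table for all their extensions. Evaluate $f$ at the points of this table, the later blocks being set to one random point. A linear system then gives the values at that random point of the $f_p$ of length $l+1$. Generically the nonzero values are exactly those of the active products, and Gaussian elimination extracts a table for them. At length $c$ the $f_p$ are the coefficients.
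\end{proof}

\subsection{Irreducible root systems}

A \emph{dictionary} is a list $\varphi=(\varphi_1,\dots,\varphi_N)$ of linearly independent Laurent polynomials in one variable, of degree at most $\Delta$, that can be evaluated in a number of operations polynomial in $N$ and $\log\Delta$. For a tuple $s=(s_1,s_2,\dots)$ let $\Phi(s)$ be the matrix with rows $\varphi(s_j)$. For a multiset $\lambda$ of column indices, $Y_\lambda$ is the matrix formed by the corresponding columns of $Y$, in increasing order. When $s$ and $\lambda$ both have size $m$ we set
\[
\per_\lambda(s)=\per\Phi(s)_\lambda,\qquad \dt_\lambda(s)=\det\Phi(s)_\lambda .
\]
The products $\varphi_{u_1}(s_1)\cdots\varphi_{u_m}(s_m)$ are linearly independent. Hence so are the $\dt_\lambda$ for distinct sets $\lambda$. If $m!\neq0$ in $\K$, so are the $\per_\lambda$ for distinct multisets $\lambda$.

Section~\ref{sec:support} solves the following problems efficiently, the size parameters being $m$, $N$ and $r$.
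\begin{enumerate}
\item Given a dictionary and a black box for a combination of at most $r$ of the $\per_\lambda$, with $m!\neq 0$ in $\K$, find its terms (Theorem~\ref{thm:per}).
\item Given a dictionary and a black box for a combination of at most $r$ of the $\dt_\lambda$, find its terms (Theorem~\ref{thm:det}).
\end{enumerate}
Of the present section, their proofs use only Lemmas~\ref{sampling} and~\ref{zippel}. In the rest of this section $\Delta=(n+6)(D+n)$.

\begin{proposition}\label{irreducible}
Theorem~\ref{main} holds for irreducible root systems, with a black box for $f$ in place of $F$.
\end{proposition}

\begin{proof}
\emph{Types $A$, $B$, $C$.} By \eqref{types}, $f$ is a combination of at most $r$ permanents or determinants. Their columns come from one of the families
\[
(z^u)_{u\in\Z},\qquad (z^u+z^{-u})_{u\geq0},\qquad (z^u-z^{-u})_{u>0}.
\]
We first find which members $\varphi_u$ of the family occur. Expansion along the first row gives
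\[
f(z,s_2,\dots,s_m)=\sum_uh_u(s_2,\dots,s_m)\,\varphi_u(z).
\]
Here $h_u$ is a combination of the permanents or determinants of size $m-1$ obtained by removing one column $u$ from the terms that contain it. These are linearly independent. The coefficient coming from the $i$-th term is $\pm a_i$ times the multiplicity of $u$ in that term, which is between $1$ and $m$. Thus $h_u\neq0$ exactly when $u$ occurs.

Fix $s_2,\dots,s_m$ at random. One univariate interpolation, with at most $2mr$ terms, generically reveals all the $u$ that occur. Listed by decreasing $u$, the corresponding $\varphi_u$ form a dictionary with $N\leq mr$. Theorem~\ref{thm:per} or Theorem~\ref{thm:det} then gives the coefficients and the exponent vectors, hence the $\beta_i$.

\emph{Type $D$.} Put $f^\pm(s)=f(s)\pm f(s_1^{-1},s_2,\dots,s_m)$. Index the coefficients of $f$ by the vectors $u$, and let $\bar u=(u_1,\dots,u_{m-1},-u_m)$. For the first kind, \eqref{types} gives
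\begin{equation}\label{split}
f^+=\sum_{u_m>0}(a_u+a_{\bar u})\per M_u^++\sum_{u_m=0}a_u\per M^+_u,\qquad
f^-=\sum_{u_m>0}(a_u-a_{\bar u})\per M_u^- .
\end{equation}
The same formulas hold with determinants for the second kind. Each of $f^\pm$ has at most $r$ terms and is recovered as above. A single univariate interpolation of $f(z,s_2,\dots,s_m)$ provides both dictionaries. The $a_u$ follow, since $2\neq0$ in $\K$.

\emph{Exceptional types.} Here $|\W|$ is bounded, so $f$ has $O(r)$ monomials. For each variable, fix the others at random. A univariate interpolation generically finds all the exponents of that variable. Lemma~\ref{zippel}, applied to the resulting lists of powers, gives the monomial expansion of $f$. The pairs $(a_i,\beta_i)$ are read from the monomials whose exponent is dominant.
\end{proof}

\subsection{Reducible root systems}

\begin{lemma}\label{tables}
For an irreducible root system and at most $r$ distinct weights $\beta$ with $|\beta|\leq D$, a table for the $E_\beta$ can be computed efficiently.
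\end{lemma}

\begin{proof}
For the second kind, and for the exceptional types, $E_\beta$ can be evaluated anywhere in polynomially many operations. Random points then suffice.

For the first kind in a classical type we use Proposition~\ref{strata} below. It gives polynomially many patterns of repetition among the coordinates, with two properties. A nonzero combination of at most $r$ permanents does not vanish identically on all these patterns. At a point with such a pattern, a permanent can be computed in polynomially many operations. In types $A$, $B$ and $C$, apply Lemma~\ref{sampling} to the span of the $E_\beta$ and to its restrictions to these patterns. Compute the $E_\beta$ at the points drawn and extract an invertible submatrix.

In type $D$, use in addition the same points with their first coordinate inverted. If $f\neq0$ then $f^+$ or $f^-$ in \eqref{split} is nonzero, so the kernels of all these restrictions meet in $0$. At the new points $\Theta_\omega$ takes the value of $\frac12(\per M_u^+-\per M_u^-)$ at the original points.
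\end{proof}

\begin{algorithm}[ChebyshevInterpolation]\label{alg:main}\leavevmode
\In A root system, the kind, the bounds $r$ and $D$, and a black box for $F$.
\Out The pairs $(a_i,\beta_i)$.
\begin{enumerate}
\item Form the black box for $f$ (Lemma~\ref{access}).
\item For each component $l$, fix the variables of the other components at random and apply Proposition~\ref{irreducible}. Let $\cG_l$ be the list of the polynomials $E_\beta$ of that component that appear.
\item Compute a table for each $\cG_l$ (Lemma~\ref{tables}).
\item Apply Lemma~\ref{zippel} to $f$ and the lists $\cG_l$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{main}]
Group the terms of \eqref{f} according to their factor in component $l$. The cofactor of each group is a nontrivial combination of linearly independent products, so it is generically nonzero at the point chosen in Step~2. Thus $\cG_l$ is the list of all the factors in component $l$, and $|\cG_l|\leq r$. Step~4 then returns \eqref{f}.

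All the steps are efficient in the size parameters $n$ and $r$, and $\Delta\leq(n+6)(n+1)D$. This gives the bounds on the cost and on the probability of failure. A classical component takes one univariate interpolation. An exceptional component takes as many as its rank.
\end{proof}

\subsection{Bit complexity and early termination}

We use the following result \cite[Theorem~1.1]{AGR14}. A polynomial in $\F_q[z]$ with at most $t$ terms and degree at most $d$, given by a division-free straight-line program of length $L$, can be interpolated with probability at least $1-\varepsilon$ in time polynomial in $L$, $t$, $\log d$, $\log q$ and $\log(1/\varepsilon)$.

\begin{corollary}\label{bits}
Let $F$, $r$ and $D$ be as in Theorem~\ref{main}, with $\K=\F_q$ of characteristic not dividing $|\W|$. In each of the following cases the expansion of $F$ is found, within the stated bounds, with probability at least $2/3$.
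\begin{enumerate}
\item If $F$ is given by a division-free straight-line program of length $L$, the number of bit operations is polynomial in $L$, $n$, $r$, $\log D$ and $\log q$.
\item For the second kind, the bound in 1 holds even if $r$ is not part of the input, $r$ being then the actual number of terms.
\item If $F$ is a black box over $\F_q$, and $q-1$ is at least $6\pi(n,r)D$ and is divisible by a power of $2$ greater than $2\Delta$, then the number of evaluations is polynomial in $n$ and $r$. The number of bit operations is polynomial in $n$, $r$ and $\log q$.
\end{enumerate}
\end{corollary}

\begin{proof}
1. Pass to an extension of $\F_q$ large enough for Theorem~\ref{main} to fail with small probability. Its degree is $O(\log(nrD))$. By Lemma~\ref{access}, each univariate polynomial $g$ to interpolate is computed from $z$ and $z^{-1}$ by a division-free program of polynomial length. Carrying numerators and denominators separately, we get a division-free program in $z$ for $z^Mg$, where $M$ is a known integer of polynomial bit length. The result just quoted applies to $z^Mg$. The total probability of error can be made smaller than any fixed constant.

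2. In round $j=0,1,2,\dots$ run the algorithm of 1 with $r=2^j$ and error probability $1/6$. Interrupt it when it exceeds its time bound. If it returns at most $2^j$ pairs, all with $|\beta_i|\leq D$, test the equality $f=\sum a_i\Upsilon_{\delta+\beta_i}$ at a random point and stop if it holds. The right-hand side is computed by \eqref{types}, or directly in the exceptional components. Take the field of round $j$ large enough for a false equality to pass with probability at most $2^{-j}/12$. A wrong answer is then accepted with probability at most $1/6$ in total. The first round in which $2^j$ is at least the number of terms succeeds with probability at least $5/6$.

3. Take $\Sigma=\F_q^*$. A random search finds $\xi\in\F_q^*$ whose order is a power of $2$ greater than $2\Delta$. If $g$ has at most $t$ terms, Prony's method \cite{BT88} recovers its coefficients, and the elements $\xi^u$ for its exponents $u$, from $g(1),g(\xi),\dots,g(\xi^{2t-1})$. It uses linear algebra and root finding. Logarithms in a cyclic $2$-group are computed bit by bit, and they determine $u\in[-\Delta,\Delta]$. This is the method described in \cite{Kal10}.
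\end{proof}

For weights written in unary, the next statement goes back to \cite{BF97}.

\begin{corollary}\label{tensor}
Let $n$ and dominant weights $\beta_1,\dots,\beta_h$ of $\mathrm{SL}_{n+1}(\mathbb C)$ be given, the weights in binary. With probability at least $2/3$, the tensor product of the corresponding irreducible representations is decomposed in time polynomial in the length of the input and in the number of its non-isomorphic irreducible summands.
\end{corollary}

\begin{proof}
By Weyl's dimension formula, the dimension of the product has polynomial bit length. Find a prime $p$ of polynomial bit length that exceeds this dimension and $n+1$. The multiplicities are then determined by the expansion of $F=\prod U_{\beta_j}$ over $\F_p$. We may take $D=2+\sum|\beta_j|$, since $|\beta|$ is the pairing of $\beta$ with the highest coroot.

The Jacobi--Trudi formula writes $U_\beta$ as an $n\times n$ determinant of complete symmetric functions. These satisfy a linear recurrence of order $n+1$. Up to sign, its coefficients are $1$ and the elementary symmetric functions $X_j/(j!\,(n+1-j)!)$. Repeated squaring of the companion matrix and a division-free determinant algorithm \cite{Ber84} give a program of polynomial length for $F$. Apply Corollary~\ref{bits}.2, with a smaller error constant to allow for the search for $p$.
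\end{proof}

\section{Support of a symmetric or alternating form}\label{sec:support}

In this section $\K$ is any field, $\varphi$ is a dictionary of length $N$, and the size parameters are $m$, $N$ and $r$. We shall meet the hypercross only in small dimension, where the following bound is enough:
\begin{equation}\label{cross}
|\cC^l_R|\;\leq\sum_{e\in\N^l}\frac{R^2}{\prod_t(e_t+1)^2}\;=\;R^2\,\zeta(2)^l\;\leq\;2^lR^2 .
\end{equation}

\subsection{Hankel operators and product forms}

Let $G$ be a symmetric or alternating $k$-linear form on a finite-dimensional space $V$. For $0<j<k$, its $j$-th \emph{Hankel operator} sends $b\in V^{\otimes(k-j)}$ to the $j$-linear form $G(\cdot,b)$. We denote the image of this operator by $\cH_j(G)$. A finite set $\cA\subset V^j$ is \emph{separating} if no nonzero element of $\cH_j(G)$ vanishes on $\cA$.

A \emph{product form} of $G$ is an identity
\[
G(v_1,\dots,v_k)=M_1(v_1)\,M_2(v_2)\cdots M_k(v_k),
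\]
where each $M_j$ is a matrix of linear forms, $M_1$ is a row and $M_k$ is a column. It lets us evaluate $G$ at any vectors, even if their coordinates lie in a commutative $\K$-algebra. The following lemma is known \cite{Fli74,BBBKV00,OT10}; we include its short proof.

\begin{lemma}\label{completion}
For $0<j<k$ let $\cA_j\subset V^j$ and $\cB_j\subset V^{k-j}$ be separating. Let $\cA_0$ and $\cB_k$ consist of the empty tuple, and let $\mathcal V$ be a basis of $V$. A product form of $G$ can be computed in polynomially many operations from the values of $G$ on
\[
\cA_j\times\cB_j\quad(0<j<k)\qquad\text{and}\qquad\cA_{j-1}\times\mathcal V\times\cB_j\quad(1\leq j\leq k).
\]
For $0<j<k$ the matrix $M_j$ has $\dim\cH_j(G)$ columns.
\end{lemma}

\begin{proof}
Consider the matrix $(G(a,b))$ indexed by $V^j\times V^{k-j}$. Its rank is $\dim\cH_j(G)$. Keeping only the columns in $\cB_j$ is injective on its row space, so these columns span the column space. Keeping only the rows in $\cA_j$ is injective on the column space. The submatrix $G(\cA_j,\cB_j)$ thus has the same rank as the whole matrix. If this rank is zero then $G=0$. Otherwise shrink $\cA_j$ and $\cB_j$ so that $Q_j=G(\cA_j,\cB_j)$ is invertible and still has this rank. For all $a$ and $b$,
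\[
G(a,b)=G(a,\cB_j)\,Q_j^{-1}\,G(\cA_j,b).
\]
In particular, with $M_j(v)=G(\cA_{j-1},v,\cB_j)\,Q_j^{-1}$,
\[
G(\cA_{j-1},v_j,\dots,v_k)=M_j(v_j)\,G(\cA_j,v_{j+1},\dots,v_k).
\]
Chain these identities for $j=1,\dots,k-1$ and put $M_k(v)=G(\cA_{k-1},v)$. Each $M_j$ is linear, so it is determined by its values on $\mathcal V$.
\end{proof}

\subsection{Sums of permanents}

\begin{theorem}\label{thm:per}
Assume that $m!\neq0$ in $\K$. The terms of a combination $f=\sum_ia_i\per_{\lambda_i}$ of at most $r$ permanents of size $m$ can be found efficiently from the dictionary and a black box for $f$.
\end{theorem}

Let $\nu_i\in\N^N$ be the vector of multiplicities of $\lambda_i$. Our aim is to construct a black box for
\[
P(y)=\sum_ia_i\,y^{\nu_i},
\]
which is homogeneous of degree $m$ and has at most $r$ monomials.

A \emph{pattern} is a tuple $e=(e_1,\dots,e_l)$ of positive integers. We set $|e|=\sum e_t$ and $e!=\prod e_t!$, and we call $\prod(e_t+1)$ its \emph{cone size}. The cone size is the dimension of the algebra
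\[
\mathbb A_e=\K[\tau_1,\dots,\tau_l]/(\tau_1^{e_1+1},\dots,\tau_l^{e_l+1}).
\]
Let $\cE(j,R)$ be the set of patterns with $|e|=j$ and cone size at most $R$. Such a pattern has at most $\log_2R$ entries, so $|\cE(j,R)|\leq R^3$ by \eqref{cross}.

For a tuple $s=(s_1,\dots,s_l)$ of scalars or vectors, $s^{[e]}$ is the tuple in which $s_t$ is repeated $e_t$ times. We write $[\tau^e]$ for the coefficient of $\tau^e$. The definition of the permanent gives, for $|e|=m$,
\begin{equation}\label{polar}
\per_\lambda(s^{[e]})=e!\;[\tau^e]\prod_{u\in\lambda}\Big(\sum_t\tau_t\varphi_u(s_t)\Big),
\qquad
f(s^{[e]})=e!\;[\tau^e]\,P\Big(\sum_t\tau_t\varphi(s_t)\Big).
\end{equation}

\subsubsection*{Logarithmic coordinates}

Choose $s_0$ such that no coordinate of $b=\varphi(s_0)$ is zero. This holds generically for a random $s_0$. Products and quotients of vectors are taken coordinate by coordinate. Put $\psi(z)=\varphi(z)/b$, and write $\psi(s)$ for the tuple of the vectors $\psi(s_t)$. For $0\leq k\leq m$ define the symmetric form
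\[
G_k(v_1,\dots,v_k)=\sum_ia_i\,b^{\nu_i}\,\langle\nu_i,v_1\rangle\cdots\langle\nu_i,v_k\rangle
\]
on $\K^N$. All the Hankel operators of $G_k$ have rank at most $r$.

Let $\mathfrak m$ be an ideal of a commutative $\K$-algebra, with $\mathfrak m^{k+1}=0$ and $k\leq m$. For $w\in\mathfrak m^N$ let $L(w)=\sum_{d=1}^k(-1)^{d-1}w^d/d$ be the logarithm of $1+w$. Then
\begin{equation}\label{explog}
P\big(b\,(1+w)\big)=\sum_{h=0}^k\frac1{h!}\,G_h\big(L(w),\dots,L(w)\big).
\end{equation}
Indeed, $(1+w)^\nu=\exp\langle\nu,\log(1+w)\rangle$ is an identity of power series over $\Q$. Its truncation at degree $k$ has coefficients in $\Z[1/k!]$, and so it holds over $\K$.

\begin{lemma}\label{recursion}
Let $e$ be a pattern with $|e|=k\leq m$, and let $w=\sum_t\tau_t\psi(s_t)\in\mathbb A_e^N$. Then
\begin{equation}\label{rec}
G_k\big(\psi(s)^{[e]}\big)=\frac{f\big(s_0,\dots,s_0,s^{[e]}\big)}{(m-k)!}
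-e!\;[\tau^e]\sum_{h<k}\frac{1}{h!}\,G_h\big(L(w),\dots,L(w)\big),
\end{equation}
where $s_0$ is repeated $m-k$ times.
\end{lemma}

\begin{proof}
By \eqref{polar} and the homogeneity of $P$,
\[
f\big(s_0,\dots,s_0,s^{[e]}\big)=(m-k)!\;e!\;[\tau^e]\,P\big(b(1+w)\big).
\]
Apply \eqref{explog} with the maximal ideal $\mathfrak m$ of $\mathbb A_e$. Since $L(w)\equiv w$ modulo $\mathfrak m^2$ and $\mathfrak m^{k+1}=0$, the term $h=k$ equals $G_k(w,\dots,w)/k!$. Its coefficient of $\tau^e$ is $G_k(\psi(s)^{[e]})/e!$.
\end{proof}

\begin{example}
We have $G_0=f(s_0,\dots,s_0)/m!$ and $G_1(\psi(s_1))=f(s_0,\dots,s_0,s_1)/(m-1)!$. Next,
\[
G_2\big(\psi(s_1),\psi(s_2)\big)=\frac{f(s_0,\dots,s_0,s_1,s_2)}{(m-2)!}+G_1\big(\psi(s_1)\psi(s_2)\big).
\]
This is the classical passage from monomial symmetric functions to power sums. The vector $\psi(s_1)\psi(s_2)$ need not lie on the curve, so $G_1$ has to be known everywhere before $G_2$ can be sampled.
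\end{example}

Given product forms of $G_0,\dots,G_{k-1}$, the cost of \eqref{rec} is polynomial in $m$, $N$, $r$ and the cone size of $e$. At $k$ distinct points the cone size is $2^k$, and $k$ will go up to $m$. We therefore need separating sets of small cone size. The argument for the next lemma is the one used in \cite{FGS18}.

\begin{lemma}\label{cone}
Let $1\leq j\leq m$, and let $g(v_1,\dots,v_j)=\sum_ic_i\langle\nu_i,v_1\rangle\cdots\langle\nu_i,v_j\rangle$ be a nonzero form with at most $r$ terms. There is $e\in\cE(j,r(m+1))$ such that $g(\psi(s)^{[e]})$ is a nonzero Laurent polynomial in $s$.
\end{lemma}

\begin{proof}
We may assume that $\K$ is algebraically closed. The coordinates of $\psi$ are linearly independent, so there are $z_1,\dots,z_N\in\K^*$ for which the $\psi(z_t)$ form a basis. Let $v=\sum_t\tau_t\psi(z_t)$ and $q(\tau)=g(v,\dots,v)$. This polynomial is nonzero, because $g$ is symmetric and $j!\neq0$. It is a combination of at most $r$ powers of linear forms. Its partial derivatives of all orders therefore span a space of dimension at most $r(j+1)$.

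Let $\tau^\alpha$ be the leading monomial of $q$ for some monomial order. For $\gamma\leq\alpha$ coordinatewise, the derivative $\partial^\gamma q$ has leading monomial $\tau^{\alpha-\gamma}$. These derivatives are thus linearly independent, and $\prod(\alpha_t+1)\leq r(j+1)$. Let $e$ be the list of the nonzero entries of $\alpha$, and $s$ the list of the corresponding $z_t$. The coefficient of $\tau^\alpha$ in $q$ is $(j!/e!)\,g(\psi(s)^{[e]})$, and it is nonzero.
\end{proof}

\subsubsection*{Algorithm}

\begin{algorithm}[SymmetricSupport]\leavevmode
\In A dictionary, the integers $m$ and $r$, and a black box for $f$.
\Out The pairs $(a_i,\lambda_i)$.
\begin{enumerate}
\item Set $R=r(m+1)$. Draw $s_0$ at random and compute $G_0$.
\item For $k=1,\dots,m$:
\begin{enumerate}
\item For $0<j<k$, form $\cA_j$ by drawing $r$ random tuples $\psi(s)^{[e]}$ for each $e\in\cE(j,R)$. Set $\cB_j=\cA_{k-j}$. Let $\mathcal V$ consist of the values of $\psi$ at $N$ random points.
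\item Compute by \eqref{rec} the values of $G_k$ required in Lemma~\ref{completion}, and deduce a product form of $G_k$.
\end{enumerate}
\item Interpolate $P$ by Lemma~\ref{zippel}, with the lists $\{1,y_u,\dots,y_u^m\}$ for $1\leq u\leq N$. To evaluate $P$, use $P(y)=[\tau^m]\,P(b+\tau y)$ and apply \eqref{explog} to $w=\tau y/b$ in $\K[\tau]/(\tau^{m+1})$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:per}]
Once $s_0$ is drawn, the forms $G_k$ are fixed. The space $\cH_j(G_k)$ has dimension at most $r$, and its elements have the shape required in Lemma~\ref{cone}. The kernels of the maps $g\mapsto g(\psi(s)^{[e]})$, for $e\in\cE(j,R)$, therefore meet in $0$. The images have degree at most $m\Delta$. By Lemma~\ref{sampling}, the $\cA_j$ are generically separating and $\mathcal V$ is generically a basis.

Each $\cA_j$ has at most $rR^3$ elements. Each value required in Step~2(b) is taken at the concatenation of at most two such tuples and at most one vector of $\mathcal V$. Its pattern thus has cone size at most $2R^2$. The product forms already computed involve matrices of size at most $r$. Each use of \eqref{rec} therefore takes one evaluation of $f$ and polynomially many operations.

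The formula for $P(y)$ in Step~3 holds because $P$ is homogeneous of degree $m$. The points $0,1,\dots,m$ are distinct in $\K$ and provide the tables.
\end{proof}

The same ideas give the statement used in Lemma~\ref{tables}.

\begin{proposition}\label{strata}
Assume that $m!\neq0$ in $\K$, and let $\cE=\cE(m,r(m+1)^2)$. If $f$ is a nonzero combination of at most $r$ permanents, then $f(s^{[e]})$ is a nonzero Laurent polynomial for some $e\in\cE$. For $e\in\cE$, a value $\per_\lambda(s^{[e]})$ can be computed in polynomially many operations.
\end{proposition}

\begin{proof}
For the first claim we may extend $\K$, so that a suitable $s_0$ exists. The forms $G_0,\dots,G_m$ determine $P\neq0$ linearly, as in Step~3, so there is a least $k$ with $G_k\neq0$. If $k=0$ then $f(s_0,\dots,s_0)\neq0$ and we take $e=(m)$. Otherwise the sum in \eqref{rec} vanishes, and Lemma~\ref{cone} gives $e'\in\cE(k,r(m+1))$ with $f(s_0,\dots,s_0,s^{[e']})\neq0$. Prefixing $e'$ with $m-k$, if this is positive, multiplies the cone size by at most $m+1$. For the second claim, compute the product in \eqref{polar} in the algebra $\mathbb A_e$.
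\end{proof}

\subsection{Sums of determinants}

\begin{theorem}\label{thm:det}
Over any field, the terms of a combination $f=\sum_ia_i\dt_{\lambda_i}$ of at most $r$ determinants of size $m$ can be found efficiently from the dictionary and a black box for $f$.
\end{theorem}

Determinants vanish at points with repeated coordinates, so the previous method does not apply. We shall instead isolate one term by a few conditions of the form $u\in\lambda$ or $u\notin\lambda$.

\begin{example}
Let $N=r=m+1$ and $\lambda_i=\{1,\dots,N\}\setminus\{i\}$. A condition $u\in\lambda$ can be imposed by extracting the coefficient of $\varphi_u$ in one variable, but it eliminates only one term. The condition $u\notin\lambda$ isolates a term at once. It amounts to deleting a column of $\Phi(s)$, which changes every row.
\end{example}

Set $k=\lfloor\log_2r\rfloor+1$ and $R=2^kr\leq2r^2$. For a matrix $Y$ of size $(m+k)\times(N+k)$ define
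\[
\Psi(Y)=\sum_ia_i\det Y_{\lambda_i\cup\{N+1,\dots,N+k\}} .
\]
We shall regard $\Psi$ first as a function of its last $k$ columns, and then as a function of its last $k$ rows, the other entries being fixed. In both cases it is an alternating $k$-linear form $G$ with
\begin{equation}\label{rank}
\dim\cH_j(G)\leq r\binom kj\leq R .
\end{equation}
To see this, fix $m$ columns, or $m$ rows, of a determinant of size $m+k$. The result is zero if they are dependent. Otherwise it is an alternating form on the quotient of $\K^{m+k}$ by their span, which has dimension $k$. Its partial evaluations are alternating $j$-forms on this quotient.

\subsubsection*{Free columns}

\begin{lemma}\label{holes}
For a random $s\in\Sigma^{m+k}$, a product form of
\[
G(c_1,\dots,c_k)=\Psi\big(\Phi(s)\mid c_1\;\cdots\;c_k\big),\qquad c_t\in\K^{m+k},
\]
can be computed efficiently. Success depends only on $s$.
\end{lemma}

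\begin{proof}
Let $\varepsilon_1,\dots,\varepsilon_{m+k}$ be the standard basis. The value $G(\varepsilon_{t_1},\dots,\varepsilon_{t_k})$ is zero if an index is repeated. Otherwise it is, up to a known sign, the value of $f$ at the point obtained from $s$ by omitting $s_{t_1},\dots,s_{t_k}$. By Lemma~\ref{completion} it is therefore enough to find small separating sets made of basis vectors.

Identify a set $J=\{t_1<\dots<t_j\}$ with the tuple $(\varepsilon_{t_1},\dots,\varepsilon_{t_j})$, and put $t_0=0$. Let
\[
\cA_j=\Big\{J\subset\{1,\dots,m+k\}\;\Big|\;|J|=j,\ \ \prod_{h=1}^j(t_h-t_{h-1})\leq R\Big\}.
\]
By \eqref{cross}, $|\cA_j|\leq2^jR^2\leq R^3$. We claim that $\cA_j$ and $\cA_{k-j}$ are generically separating.

Regard the $s_t$ as indeterminates, and consider the matrix $H=(G(J,J'))$ over $\K(s)$, with $|J|=j$ and $|J'|=k-j$. Its rank is at most $R$, by \eqref{rank}. A permutation $\sigma$ of the variables is an automorphism of $\K(s)$, and permuting the rows of the determinants shows that
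\[
\sigma\big(G(\varepsilon_{t_1},\dots,\varepsilon_{t_k})\big)=\operatorname{sgn}(\sigma)\,G(\varepsilon_{\sigma t_1},\dots,\varepsilon_{\sigma t_k}).
\]
So if row $J$ of $H$ is a $\K(s)$-linear combination of some rows $I$, then row $\sigma J$ is a combination of the rows $\sigma I$.

Let $\mathrm w(J)=\sum_{t\in J}2^t$. Call $J$ \emph{pivotal} if its row is not a combination of rows of smaller $\mathrm w$. The pivotal rows form a basis of the row space, so there are at most $R$ of them. Suppose that $J$ is pivotal, $t+1\in J$ and $1\leq t\notin J$, and let $\sigma$ exchange $t$ and $t+1$. Then $\sigma J$ is pivotal. Indeed, otherwise row $\sigma J$ is a combination of rows $I$ with $\mathrm w(I)<\mathrm w(\sigma J)$. Row $J$ is then a combination of the rows $\sigma I$, although
\[
\mathrm w(\sigma I)\leq\mathrm w(I)+2^t<\mathrm w(\sigma J)+2^t=\mathrm w(J).
\]
Repeating this step, if $\{t_1<\dots<t_j\}$ is pivotal then so is every $\{t'_1,\dots,t'_j\}$ with $t_{h-1}<t'_h\leq t_h$. There are $\prod(t_h-t_{h-1})$ such sets. Hence every pivotal row belongs to $\cA_j$. In the same way every pivotal column belongs to $\cA_{k-j}$.

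The minor of $H$ on the pivotal rows and columns is a nonzero Laurent polynomial of degree at most $R\Delta$. It is generically nonzero at a random $s$. As specialization cannot increase the rank, the submatrix on $\cA_j\times\cA_{k-j}$ then has the same rank as the whole specialized matrix. This proves the claim.
\end{proof}

\subsubsection*{Free rows}

For subsets $I$ and $O$ of $\{1,\dots,N\}$, let $f_{I,O}$ be the sum of those terms $a_i\dt_{\lambda_i}$ for which $I\subset\lambda_i$ and $O\cap\lambda_i=\emptyset$.

\begin{lemma}\label{filter}
If $|I|+|O|\leq k$, the value of $f_{I,O}$ at a random $s\in\Sigma^m$ can be computed efficiently.
\end{lemma}

\begin{proof}
By inclusion and exclusion, $f_{I,O}=\sum_{J\subset I}(-1)^{|J|}f_{\emptyset,O\cup J}$. This sum has at most $2r$ terms, so we may assume that $I=\emptyset$.

Replace by zero the columns of $\Phi(s)$ indexed by $O$. The resulting matrix is $\Phi(s)-AB$, where the $m\times k$ matrix $A$ consists of these columns and the $k\times N$ matrix $B$ of the corresponding unit rows, both padded with zeros. By the Schur complement formula,
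\[
f_{\emptyset,O}(s)=\sum_ia_i\det\big(\Phi(s)-AB\big)_{\lambda_i}=\Psi\begin{pmatrix}\Phi(s)&A\\B&\mathrm{Id}_k\end{pmatrix}.
\]
Let $G'(w_1,\dots,w_k)$ be the value of $\Psi$ on the matrix whose first $m$ rows are $(\Phi(s)\mid A)$ and whose last rows are $w_1,\dots,w_k\in\K^{N+k}$. It suffices to compute a product form of $G'$.

Consider the vectors $w(z,\gamma)=(\varphi(z),\gamma)$, with $z\in\K^*$ and $\gamma\in\K^k$. Their coordinates are linearly independent Laurent polynomials in $(z,\gamma)$. A nonzero $j$-linear form, evaluated at $j$ such vectors with separate variables, is thus a nonzero Laurent polynomial. By \eqref{rank} and Lemma~\ref{sampling}, $R$ random $j$-tuples of such vectors generically form a separating set for $G'$. Likewise $N+k$ random such vectors generically form a basis. Draw in this way all the sets $\cA_j$, $\cB_j$ and $\mathcal V$ of Lemma~\ref{completion}, independently of each other and of $s$.

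Every value listed in that lemma is of the form
\[
G'\big(w(z_1,\gamma_1),\dots,w(z_k,\gamma_k)\big)=\Psi\big(\Phi(s_1,\dots,s_m,z_1,\dots,z_k)\mid C\big),
\]
where $C$ is the matrix $A$ followed by the rows $\gamma_1,\dots,\gamma_k$. For each position in the list, $(s,z)$ is uniformly distributed in $\Sigma^{m+k}$. Lemma~\ref{holes} therefore computes this value. The dependence of $C$ on $s$ is harmless, because the product form obtained there is valid for every $C$. The list has polynomial length, and the union bound applies.
\end{proof}

\subsubsection*{Algorithm}

Call $(I,O)$ \emph{occupied} if $f_{I,O}$ contains at least one term. The determinants are linearly independent, so this means that $f_{I,O}\neq0$. When $|I|+|O|\leq k$, Lemma~\ref{filter} with a fresh random point decides this efficiently.

\begin{algorithm}[AlternatingSupport]\leavevmode
\In A dictionary, the integers $m$ and $r$, and a black box for $f$.
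\Out The pairs $(a_i,\lambda_i)$.

\smallskip\noindent Repeat the following at most $r$ times, as long as $(\emptyset,\emptyset)$ is occupied.
\begin{enumerate}
\item Grow a binary tree with root $(\emptyset,\emptyset)$, level by level. At a node $(I,O)$, look for an index $u$ such that $(I\cup\{u\},O)$ and $(I,O\cup\{u\})$ are both occupied, and take these as its children. Stop at the first node $(I,O)$ for which there is no such $u$.
\item Let $\lambda$ be the set of the $u$ for which $(I\cup\{u\},O)$ is occupied. Let $a=f_{I,O}(s)/\dt_\lambda(s)$ for a random $s$.
\item Output $(a,\lambda)$ and replace $f$ by $f-a\dt_\lambda$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Assume that all the tests are answered correctly. The nodes of a complete level of depth $d$ divide the terms of $f$ into $2^d$ nonempty classes. Hence $2^d\leq r$, and Step~1 stops at a depth at most $k-1$, after visiting fewer than $2r$ nodes. Every test thus involves at most $k$ indices, as Lemma~\ref{filter} requires.

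Two distinct sets $\lambda_i$ are separated by some index $u$. At the node where Step~1 stops, $f_{I,O}$ therefore consists of a single term, and Step~2 identifies it. Determinants can be evaluated in polynomially many operations, so Step~3 provides a black box for the sum of the remaining terms. The whole algorithm makes $O(r^2N)$ calls to Lemma~\ref{filter}, each with fresh randomness, and so it is efficient.
\end{proof}

\section{Final comments}\label{sec:final}

The gain in Theorem~\ref{main} lies in its uniformity in the rank and its logarithmic dependence on the degree. The exponents of the polynomial bounds are large, especially for determinants, and we have not tried to reduce them. For a fixed root system of small rank in characteristic zero, the algorithm of Hubert and Singer \cite{HS} is simpler. It is also deterministic and needs no degree bound. For the five exceptional types we have only used that $|\W|$ is bounded.

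Randomness serves to avoid the zeros of polynomials whose degree is proportional to $D$. We do not know whether it can be removed while keeping a bit complexity polynomial in $n$, $r$ and $\log D$. The restriction on the characteristic is essential to our treatment of permanents, which uses logarithms, whereas Theorem~\ref{thm:det} holds over every field.

Early termination, in the spirit of \cite{KL03}, is obtained here only for the second kind. For the first kind our algorithm finds the expansion without evaluating any basis element at a general point, while the obvious way to certify a candidate would require just that. Whether the bound $r$ can be dropped in this case remains open.

\begin{thebibliography}{99}\small

\bibitem{AGR14} A.~Arnold, M.~Giesbrecht, and D.~S. Roche. Sparse interpolation over finite fields via low-order roots of unity. In \emph{ISSAC 2014}, pages 27--34. arXiv:1401.4744.

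\bibitem{AK15} A.~Arnold and E.~L. Kaltofen. Error-correcting sparse interpolation in the Chebyshev basis. In \emph{ISSAC 2015}, pages 21--28.

\bibitem{BF97} A.~Barvinok and S.~Fomin. Sparse interpolation of symmetric polynomials. \emph{Adv. in Appl. Math.}, 18:271--285, 1997.

\bibitem{BBBKV00} A.~Beimel, F.~Bergadano, N.~H. Bshouty, E.~Kushilevitz, and S.~Varricchio. Learning functions represented as multiplicity automata. \emph{J. ACM}, 47:506--530, 2000.

\bibitem{BT88} M.~Ben-Or and P.~Tiwari. A deterministic algorithm for sparse multivariate polynomial interpolation. In \emph{STOC 1988}, pages 301--309.

\bibitem{Ber84} S.~J. Berkowitz. On computing the determinant in small parallel time using a small number of processors. \emph{Inform. Process. Lett.}, 18:147--150, 1984.

\bibitem{Bou} N.~Bourbaki. \emph{Groupes et alg\`ebres de Lie, Chapitres 4, 5 et 6}. Hermann, 1968.

\bibitem{CDGK91} M.~Clausen, A.~Dress, J.~Grabmeier, and M.~Karpinski. On zero-testing and interpolation of $k$-sparse multivariate polynomials over finite fields. \emph{Theoret. Comput. Sci.}, 84:151--164, 1991.

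\bibitem{CLS22} R.~Curticapean, N.~Limaye, and S.~Srinivasan. On the VNP-hardness of some monomial symmetric polynomials. In \emph{FSTTCS 2022}.

\bibitem{Fli74} M.~Fliess. Matrices de Hankel. \emph{J. Math. Pures Appl.}, 53:197--222, 1974.

\bibitem{FGS18} M.~A. Forbes, S.~Ghosh, and N.~Saxena. Towards blackbox identity testing of log-variate circuits. In \emph{ICALP 2018}.

\bibitem{GS09} S.~Garg and \'E.~Schost. Interpolation of polynomials given by straight-line programs. \emph{Theoret. Comput. Sci.}, 410:2659--2662, 2009.

\bibitem{GGPR22} P.~Giorgi, B.~Grenet, A.~Perret du Cray, and D.~S. Roche. Sparse polynomial interpolation and division in soft-linear time. In \emph{ISSAC 2022}. arXiv:2202.08106.

\bibitem{HW88} M.~E. Hoffman and W.~D. Withers. Generalized Chebyshev polynomials associated with affine Weyl groups. \emph{Trans. Amer. Math. Soc.}, 308:91--104, 1988.

\bibitem{HS} E.~Hubert and M.~F. Singer. Sparse interpolation in terms of multivariate Chebyshev polynomials. arXiv:2001.09144, 2020.

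\bibitem{Kalai02} G.~Kalai. Algebraic shifting. In \emph{Computational Commutative Algebra and Combinatorics}, Adv. Stud. Pure Math. 33, pages 121--163, 2002.

\bibitem{Kal10} E.~L. Kaltofen. Fifteen years after DSC and WLSS2: what parallel computations I do today. In \emph{PASCO 2010}, pages 10--17.

\bibitem{KL03} E.~Kaltofen and W.-s. Lee. Early termination in sparse interpolation algorithms. \emph{J. Symbolic Comput.}, 36:365--400, 2003.

\bibitem{KRO20} S.~Kunis, T.~R\"omer, and U.~von der Ohe. Learning algebraic decompositions using Prony structures. \emph{Adv. in Appl. Math.}, 118, 2020. arXiv:1907.01547.

\bibitem{LS95} Y.~N. Lakshman and B.~D. Saunders. Sparse polynomial interpolation in nonstandard bases. \emph{SIAM J. Comput.}, 24:387--397, 1995.

\bibitem{MQ17} P.~Mukhopadhyay and Y.~Qiao. Sparse multivariate polynomial interpolation in the basis of Schubert polynomials. \emph{Comput. Complexity}, 26, 2017. arXiv:1504.03856.

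\bibitem{OT10} I.~Oseledets and E.~Tyrtyshnikov. TT-cross approximation for multidimensional arrays. \emph{Linear Algebra Appl.}, 432:70--88, 2010.

\bibitem{Sau18} T.~Sauer. Prony's method in several variables: symbolic solutions by universal interpolation. \emph{J. Symbolic Comput.}, 84:95--112, 2018.

\bibitem{Sch80} J.~T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. \emph{J. ACM}, 27:701--717, 1980.

\bibitem{Zip79} R.~Zippel. Probabilistic algorithms for sparse polynomials. In \emph{EUROSAM 1979}, pages 216--226.

\end{thebibliography}

\end{document}
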